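# Removing the equivalence oracle from quantum learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum learning method of Hunziker, Meyer, Park, Pommersheim and Rothstein uses two oracles: a membership oracle, and an equivalence oracle that says only whether a guess is the target. We show that the second can be removed from every quantum learner. A finite concept class that is learnable with $n$ queries to the two oracles is learnable with $O(n\log n\log\log n)$ membership queries. Only $O(n)$ are needed if the class has a transitive symmetry group, or if the target is uniformly random and an arbitrarily small constant loss in success probability is allowed. The first bound comes from converting an arbitrary quantum search algorithm into a minimum finding algorithm. The second comes from a theorem on side information: two copies of a pure state from a known family with Gram matrix of norm $K$, together with $O(\sqrt K)$ membership queries, identify the target. One copy need not suffice. All bounds concern query complexity.

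*Key words:* quantum algorithms, oracle identification, adversary bound, minimum finding.

## 1. Introduction

Quantum search algorithms usually need to recognize the object they seek. Amplitude amplification [1], for example, tests its current guess at every iteration. In a learning problem no such test is supplied. The student wants to identify a target $c:X\to\mathbb Z_2$ from a known *concept class* $\mathcal C$, and a *membership oracle* reveals only individual values $c(x)$.

Hunziker, Meyer, Park, Pommersheim and Rothstein [2] met this difficulty in designing a general quantum learning method. Their Amplified Impatient Learning therefore also calls an *equivalence oracle*, which answers a guess $a\in\mathcal C$ with $\delta_{ac}$. We use the term in their sense throughout; unlike the oracle in Angluin's usual model [3], it gives no counterexample. They removed this oracle from their BATTLESHIP algorithm by hand, and kept it for MAJORITY. Their two conjectures, however, concern membership queries alone. In this paper we ask what the second oracle is worth.

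Classically it is worth nothing. Run a learner, answer "no" to each of its $E$ equivalence queries, and record its guesses and its output. If the original learner would have succeeded, the target is on this list. One membership query eliminates at least one of any two candidates, so $E$ more queries finish the job.

A quantum learner guesses in superposition, and recording its guesses destroys the interference on which it depends. Nor can its equivalence queries be simulated cheaply one at a time. For the class of all functions on $k$ points, a single equivalence query computes an OR and costs $\Theta(\sqrt k)$ membership queries. The difficulty of checking a candidate also arises in work on hidden shifts [4,5].

We prove that the classical conclusion nevertheless survives, at least up to logarithmic factors. Let $Q(\mathcal C)$ be the bounded-error quantum query complexity of learning $\mathcal C$ from membership queries. If $n$ queries suffice when both oracles are available, then

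$$
Q(\mathcal C)=
\begin{cases}
O(n) & \text{if }\mathcal C\text{ has a transitive symmetry group;}\\
O(n\log n\log\log n) & \text{for every }\mathcal C .
\end{cases}
$$

The constants are absolute, and the original learner may interleave the two oracles in any way. The first case includes every Boolean hidden shift problem and every example in [2].

After fixing notation in §2, we introduce in §3 a quantum substitute for the list of candidates: a family of states whose Gram matrix has norm at most $K$. We prove that two copies and $O(\sqrt K)$ membership queries identify the target. When all the states coincide this is Conjecture 1 of [2], which is known to be true [6,7]. In §4 we use an equivalence query learner to construct such Gram matrices. In §5 we deduce the $O(n)$ bound for symmetric classes. For an arbitrary class we obtain the same bound on all but any fixed positive fraction of the concepts.

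The worst case requires a different argument. In §6 we extract from any search algorithm a procedure that samples candidates, and in §7 we use it to replace verification by comparison. This applies to general minimization problems as well as to learning. We conclude in §8 with the question that remains open, whether the logarithmic factors are ever necessary.

## 2. Oracles and adversary matrices

Let $\mathcal C$ be a set of $N\ge2$ distinct maps from a finite set $X$ to $\mathbb Z_2$. For target $c$, the two oracles act by

$$
|x,b\rangle\mapsto|x,b+c(x)\rangle,
\qquad
|a,b\rangle\mapsto|a,b+\delta_{ac}\rangle .
$$

A *learner* makes a fixed sequence of queries, separated by unitary transformations independent of $c$, and then measures. Unless we say otherwise, it must output each target with probability at least $2/3$.

Let $Z_x$ be the diagonal matrix with entries $(-1)^{c(x)}$, for $c\in\mathcal C$. Let $\Delta_x(a,b)$ be 1 if $a(x)\ne b(x)$ and 0 otherwise. We write $\circ$ for the entrywise product and $\|\cdot\|$ for the operator norm. For a matrix $\Gamma$ indexed by $\mathcal C$, set

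$$
L(\Gamma)=\max_x\|\Gamma\circ\Delta_x\|
=\tfrac12\max_x\|\Gamma-Z_x\Gamma Z_x\| .
\tag{2.1}
$$

Adding a diagonal matrix does not change $L$. We use the following published results.

**ADVERSARY BOUND** ([8]; [9], Theorem 1.1). *The bounded-error membership query complexity of computing a nonconstant function $g$ of the target is, within absolute constant factors, the maximum of $\|\Gamma\|$ over real symmetric $\Gamma$ such that $L(\Gamma)\le1$ and $\Gamma_{ab}=0$ whenever $g(a)=g(b)$.*

**STATE CONVERSION** ([9], Theorem 4.1, with the query distance written in dual form). *A family of states indexed by $\mathcal C$, with Gram matrix $G$, can be converted to a family with Gram matrix $G'$, to any fixed accuracy, using*

$$
O\Bigl(1+\max_{L(\Gamma)\le1}\|(G-G')\circ\Gamma\|\Bigr)
$$

*membership queries. Here $\Gamma$ ranges over complex matrices.*

As usual in the adversary method, we run algorithms on a superposition of targets, in $\mathbb C^{\mathcal C}\otimes\mathcal H$. A matrix $Y$ indexed by $\mathcal C$ acts on the first factor. An operator $U$ that depends on the target acts as $\bigoplus_cU^c$. In the basis $|x\rangle|\pm\rangle$, a membership query is a direct sum of copies of $I$ and of the $Z_x$. Hence, if $U$ is a product of $k$ membership queries and of contractions independent of $c$, then

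$$
\|[Y,U]\|\le 2k\,L(Y).
\tag{2.2}
$$

Suppose next that $P=\sum_c|c\rangle\langle c|\otimes P_c$, where the $P_c$ are mutually orthogonal projections. Then $PY^\dagger YP=\sum_c\|Y|c\rangle\|^2\,|c\rangle\langle c|\otimes P_c$, so

$$
\|YP\|\le\max_c\|Y|c\rangle\| .
\tag{2.3}
$$

The projection onto correct outputs has this form. An equivalence query is $I-2P$ for another such $P$.

Finally, membership queries can compare guesses. Fix an order on $X$. For $a\ne a'$, write $a<_c a'$ if $a$ agrees with $c$ at the first point where $a$ and $a'$ differ. This is the lexicographic order on the strings $a+c$. Thus *$<_c$ is a total order with least element $c$, and a comparison costs one membership query.*

## 3. Quantum lists

Suppose $\mathcal C$ is partitioned into lists, and the student is told which list contains the target. The Gram matrix of these messages is a direct sum of all-ones blocks, and its norm is the length of the longest list. This suggests the following definition.

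**DEFINITION.** A *quantum list of size $K$* is a family of unit vectors $\{|\psi_c\rangle\mid c\in\mathcal C\}$ whose Gram matrix satisfies $\|G\|\le K$. We also apply the name to $G$ itself, a positive semidefinite matrix with unit diagonal.

**PROPOSITION 3.1.** *Let $G$ be a quantum list of size $K$, and let $L(\Gamma)\le1$. For all unit vectors $\alpha,\beta$ with nonnegative entries,*

$$
\sum_{a\ne b}\alpha_a\beta_b\,|\Gamma_{ab}|\,|G_{ab}|^2\le2\pi(\sqrt K-1).
\tag{3.1}
$$

*Proof.* Choose any classical decision tree for $\mathcal C$. Its root is $\mathcal C$ and its leaves are singletons. Each internal node $S$ is split into nonempty sets $S_0,S_1$ by the value at some point $x$. Every pair of concepts is separated at exactly one node.

Let $G_S$ be the principal submatrix on $S$, and for $\lambda>0$ put

$$
W_S=G_S(G_S+\lambda)^{-1}.
$$

Fix an internal node and write $W=W_S$. For $a\in S_i$, define $d_a=d_a(S,\lambda)\ge0$ by

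$$
d_a^2=\sum_{b\in S_{1-i}}|W_{ab}|^2 .
$$

We first bound the contribution of this node in terms of the $d_a$. The matrix $\lambda W$ tends to $0$ as $\lambda\to0$, tends to $G_S$ as $\lambda\to\infty$, and has derivative $W^2$. Therefore

$$
|G_{ab}|^2\le\int_0^\infty 2\lambda\,|W_{ab}|\,|(W^2)_{ab}|\,d\lambda .
$$

Since $W^2\preceq G_S/(4\lambda)$, every row of $W$ has length at most $1/(2\sqrt\lambda)$. Let $a$ and $b$ lie on opposite sides of the split. Divide the sum $(W^2)_{ab}=\sum_zW_{az}W_{zb}$ according to the side containing $z$, and apply Cauchy–Schwarz to each part. This gives $|(W^2)_{ab}|\le(d_a+d_b)/(2\sqrt\lambda)$, and so

$$
|G_{ab}|^2\le\int_0^\infty\sqrt\lambda\,|W_{ab}|\,(d_a+d_b)\,d\lambda .
\tag{3.2}
$$

Let $\sum'$ run over ordered pairs on opposite sides. The columns of $\Gamma\circ\Delta_x$ have length at most 1, so

$$
{\sum}'\alpha_a\beta_b|\Gamma_{ab}||W_{ab}|d_b
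\le\tfrac12{\sum}'\bigl(\alpha_a^2|W_{ab}|^2+\beta_b^2d_b^2|\Gamma_{ab}|^2\bigr)
\le\tfrac12\sum_{a\in S}(\alpha_a^2+\beta_a^2)d_a^2 .
$$

Using rows gives the same bound with $d_a$ in place of $d_b$. By (3.2), the left side of (3.1) is at most

$$
\sum_a(\alpha_a^2+\beta_a^2)\int_0^\infty\sqrt\lambda\,\sum_{S\ni a}d_a(S,\lambda)^2\,d\lambda ,
\tag{3.3}
$$

where $S$ runs over internal nodes.

The inner sum is bounded by a telescoping one. Write $V=(G_S+\lambda)^{-1}$ in blocks according to $S_0,S_1$, so that $W=I-\lambda V$. The Schur complement formula gives

$$
(G_{S_0}+\lambda)^{-1}=V_{00}-V_{01}V_{11}^{-1}V_{10}.
$$

Since $V_{11}^{-1}\succeq\lambda I$, it follows that

$$
W_{S_0}-W_{00}=\lambda V_{01}V_{11}^{-1}V_{10}\succeq\lambda^2V_{01}V_{10}=W_{01}W_{10}.
$$

The same argument applies to $S_1$. Thus $d_a^2\le(W_{S_i})_{aa}-(W_S)_{aa}$ for $a\in S_i$. At the leaf, $W_{\{a\}}=1/(1+\lambda)$. At the root, $W_{\mathcal C}\succeq G/(K+\lambda)$. Each integral in (3.3) is consequently at most

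$$
\int_0^\infty\sqrt\lambda\,\Bigl(\frac1{1+\lambda}-\frac1{K+\lambda}\Bigr)d\lambda=\pi(\sqrt K-1).
$$

This proves (3.1). ∎

**THEOREM 3.2.** *Let $\{|\psi_c\rangle\}$ be a known quantum list of size $K$ for any concept class. Given two copies of $|\psi_c\rangle$, a student can identify $c$ with bounded error using $O(\sqrt K)$ membership queries.*

*Proof.* The states $|\psi_c\rangle^{\otimes2}$ have Gram matrix $G\circ G$, and the states $|c\rangle$ have Gram matrix $I$. By Proposition 3.1, $\|(G\circ G-I)\circ\Gamma\|\le2\pi\sqrt K$ whenever $L(\Gamma)\le1$. Apply State Conversion. ∎

The student needs no reflection about $|\psi_c\rangle$. In particular, if the state takes $t$ queries to prepare, the total cost is $O(t+\sqrt K)$. Amplitude amplification would prepare it again at every iteration.

The second copy cannot be omitted.

**PROPOSITION 3.3.** *The class of all functions on $k$ points has a quantum list of size 2 for which a student with one copy needs $\Omega(\sqrt k)$ membership queries.*

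*Proof.* Huang [10] gives a real symmetric signing $A$ of the adjacency matrix of the $k$-cube with $A^2=kI$. Then $\Pi=(I+A/\sqrt k)/2$ is a projection with diagonal entries $1/2$, and $L(\Pi)=1/(2\sqrt k)$. The states $|\psi_c\rangle=\sqrt2\,\Pi|c\rangle$ have Gram matrix $2\Pi$.

The initial state $\Psi=2^{-k/2}\sum_c|c\rangle|\psi_c\rangle$ is fixed by $\Pi$ acting on the first factor. After $t$ queries, (2.2) gives $\|(I-\Pi)\Psi\|\le t/\sqrt k$. By (2.3), the component with correct output then has length at most $1/\sqrt2+t/\sqrt k$. This is at least $\sqrt{2/3}$ only if $t>\sqrt k/10$. ∎

**REMARK.** Quantum speedups obtained from classical decision trees appear in the work of Kothari [7] and Lin and Lin [11]. In Proposition 3.1 a function of $G_S$ takes the place of the number of surviving candidates. It is a companion of the square root of the Gram matrix, which governs Impatient Learning in [2]: the integrated potential is $\pi(G_S^{3/2})_{aa}$.

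## 4. From equivalence queries to quantum lists

Throughout this section, suppose that $\mathcal C$ has a learner making $T$ membership queries and $E$ equivalence queries. Adding a query if necessary, assume $T\ge1$. We use the learner only through the following hybrid argument, of the kind found in [12,13].

**PROPOSITION 4.1.** *If $\|Y\|\le1$ and every column of $Y$ has length at most $\eta$, then*

$$
\|Y\|\le\frac1{\sqrt3}+2T\,L(Y)+(2E+1)\eta .
$$

*Proof.* Choose a unit vector $v$ with $\|Yv\|=\|Y\|$, and run the learner with the target register in state $v$. Let $\Psi$ be the joint state. Initially $\|Y\Psi\|=\|Y\|$.

Unitaries independent of the target preserve this quantity. A membership query changes it by at most $2L(Y)$, by (2.2). An equivalence query changes it by at most $2\eta$, by (2.3). At the end, the component with incorrect output has length at most $1/\sqrt3$. By (2.3), $Y$ maps the remaining component to a vector of length at most $\eta$. ∎

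Define

$$
\sigma(\Gamma)=\frac1N\sum_{a,b}\Gamma_{ab},
$$

the expectation of $\Gamma$ in the equal superposition of targets. We now construct a quantum list that nearly preserves this expectation.

**PROPOSITION 4.2.** *For every real symmetric $\Gamma$ with $L(\Gamma)\le1$, there is a real quantum list $G$ of size $K=25(2E+1)^2$ such that*

$$
\sigma(\Gamma\circ G)\ge\sigma(\Gamma)-20T .
$$

*Proof.* Let

$$
f(s)=\int_{-\infty}^s\max\{0,1-|r-1|\}\,dr .
$$

This function is nondecreasing, vanishes for $s\le0$, and equals 1 for $s\ge2$. A standard Fourier argument (see [14]) shows that it is Lipschitz on Hermitian matrices. Indeed,

$$
f(s)=\int_{\mathbb R}\frac{1-\cos\xi}{\pi\xi^2}\;e^{-i\xi}\,\frac{e^{i\xi s}-1}{i\xi}\,d\xi ,
$$

and the first factor is a probability density. Since $\|e^{i\xi H}-e^{i\xi H'}\|\le|\xi|\,\|H-H'\|$, we have $\|f(H)-f(H')\|\le\|H-H'\|$. Taking $H'=Z_xHZ_x$ gives

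$$
L(f(H))\le L(H).
\tag{4.1}
$$

We take $H=\Gamma/(10T)+\Lambda$, with a real diagonal matrix $\Lambda$ chosen to make the diagonal of $f(H)$ constant. To find it, put $f_1(s)=\int_0^sf$ and minimize

$$
\operatorname{tr}f_1(H)-\frac1K\operatorname{tr}\Lambda
\tag{4.2}
$$

over $\Lambda$. The function $f_1$ is convex and satisfies $f_1(s)\ge\max\{0,s-1\}$. Jensen's inequality gives $\operatorname{tr}f_1(H)\ge\sum_cf_1(H_{cc})$. Since $0<1/K<1$, the expression (4.2) tends to infinity with $\|\Lambda\|$, so it attains a minimum. Differentiating there gives

$$
f(H)_{cc}=1/K\qquad\text{for every }c .
$$

As $0\preceq f(H)\preceq I$, the matrix $G=Kf(H)$ is a quantum list of size $K$.

The columns of $f(H)$ have length at most $1/\sqrt K$, because $f(H)^2\preceq f(H)$. By (4.1), $L(f(H))\le1/(10T)$. Proposition 4.1 therefore gives

$$
\|f(H)\|\le\frac1{\sqrt3}+\frac15+\frac15<1 .
$$

Thus every eigenvalue of $H$ is less than 2. In particular,

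$$
\frac{\sigma(\Gamma)}{10T}+\frac{\operatorname{tr}\Lambda}N=\sigma(H)\le2 .
$$

On the other hand, $sf(s)\ge0$ for all $s$, so

$$
\frac{\sigma(\Gamma\circ G)}{10T}+\frac{\operatorname{tr}\Lambda}N=\frac{\operatorname{tr}(HG)}N\ge0 .
$$

Subtracting proves the proposition. ∎

We apply this construction twice, once for each copy needed in §3.

**COROLLARY 4.3.** *If $\Gamma$ is real symmetric with zero diagonal and $L(\Gamma)\le1$, then*

$$
\sigma(\Gamma)\le40T+10\pi(2E+1).
\tag{4.3}
$$

*Proof.* Obtain $G$ from Proposition 4.2. Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the operator norm, so $L(\Gamma\circ G)\le1$. Applying the proposition to $\Gamma\circ G$ gives a second list $G'$ with

$$
\sigma(\Gamma)\le40T+\sigma(\Gamma\circ G\circ G').
$$

Now use $|G_{ab}G'_{ab}|\le\frac12(|G_{ab}|^2+|G'_{ab}|^2)$. Proposition 3.1, with $\alpha_a=\beta_a=1/\sqrt N$, bounds the last term by $2\pi\sqrt K$. ∎

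## 5. Symmetric classes and random targets

**DEFINITION.** A concept class has a *transitive symmetry group* if a finite group acts on $X$, and transitively on $\mathcal C$, so that $\Delta_{hx}(ha,hb)=\Delta_x(a,b)$ for every group element $h$.

The translates of a Boolean function on any finite group form such a class. So does any linear space of concepts, acting on itself by addition and trivially on $X$.

**THEOREM 5.1.** *Suppose $\mathcal C$ is learnable with $n$ membership and equivalence queries in total.*

*(a) If $\mathcal C$ has a transitive symmetry group, then $Q(\mathcal C)=O(n)$.*

*(b) In general, for each $0<\epsilon\le1/2$ there is a subclass $\mathcal C'$ with $|\mathcal C'|\ge(1-\epsilon)|\mathcal C|$ and $Q(\mathcal C')=O(n\log(1/\epsilon))$.*

*Proof.* Let $B=O(n)$ be the right side of (4.3). Consider maximizing $\sigma(\Gamma)$ over real symmetric matrices with zero diagonal, subject to $\Gamma\circ\Delta_x\preceq I$ for all $x$. Conjugation by $Z_x$ negates $\Gamma\circ\Delta_x$, so these constraints say exactly that $L(\Gamma)\le1$. The maximum is therefore at most $B$.

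The point $\Gamma=0$ is strictly feasible. Semidefinite duality thus supplies real matrices $\Theta_x\succeq0$ such that

$$
\sum_x\Delta_x(a,b)\Theta_x(a,b)=1\quad(a\ne b),
\tag{5.1}
$$

and such that the numbers $t_c=\sum_x\Theta_x(c,c)$ have average at most $B$. For any feasible $\Gamma$ and real unit vector $v$, (5.1) gives

$$
|v^{\mathsf T}\Gamma v|
=\Bigl|\sum_x\operatorname{tr}\bigl((\Gamma\circ\Delta_x)(\Theta_x\circ vv^{\mathsf T})\bigr)\Bigr|
\le\sum_cv_c^2t_c .
$$

Apply this to matrices and vectors supported on a subclass $\mathcal C'$. The Adversary Bound yields

$$
Q(\mathcal C')=O\bigl(\max_{c\in\mathcal C'}t_c\bigr).
\tag{5.2}
$$

For (a), replace $\Theta_x(a,b)$ by the average of $\Theta_{hx}(ha,hb)$ over the group. This preserves (5.1) and makes every $t_c$ equal to the average. Then (5.2) applies to all of $\mathcal C$.

For (b), at least half of the concepts have $t_c\le2B$. They form a subclass of complexity $O(n)$. Remove it and repeat the argument; the original learner still works on what remains. After $k=\lceil\log_2(1/\epsilon)\rceil$ rounds, at most $\epsilon N$ concepts are left. To learn the union of the removed subclasses, run all $k$ learners. With probability at least $2/3$ the target is among their outputs, and $k-1$ comparisons select it. ∎

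Part (a) is optimal, since adding an oracle cannot make learning harder. The equivalence queries must be counted in $n$: Grover's class is learnable with $O(\sqrt N)$ of them and no membership queries, while $Q=\Theta(\sqrt N)$.

The measurement in [2] is optimized for a uniformly random target. Under that criterion no symmetry is needed.

**COROLLARY 5.2.** *Fix $0<\epsilon<1$. Suppose that $n\ge1$ queries to the two oracles identify a uniformly random member of $\mathcal C$ with probability $p$. Then $O_\epsilon(n)$ membership queries identify it with probability at least $p-\epsilon$.*

*Proof.* We may assume $p>\epsilon$. The targets on which the algorithm succeeds with probability at least $\epsilon/3$ make up a fraction at least $p-\epsilon/3$ of the class. They can be learned with bounded error by $O(1/\epsilon)$ runs, each followed by an equivalence query. Apply Theorem 5.1(b) to this subclass with parameter $\epsilon/3$, and reduce the error to $\epsilon/3$ by majority vote. ∎

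**REMARK.** For a class of distinct translates over an abelian group, let $s$ be the mean absolute eigenvalue of its membership query matrix. Amplified Impatient Learning uses $O(1/s)$ queries to the two oracles [2], so Theorem 5.1 gives $Q(\mathcal C)=O(1/s)$. This special case can also be obtained by applying generalized minimum finding [15, Appendix C] to the order $<_c$. That argument needs the learner to have the form of amplitude amplification, which Theorem 5.1 does not assume.

## 6. Sampling a candidate

We turn to the worst case for arbitrary classes, and at the same time allow a more general task. Let $g:\mathcal C\to\mathcal A$ assign to each target an answer in a finite set of *candidates*. A *verification query* returns $\delta_{a,g(c)}$. Learning is the case $g(c)=c$.

Take an algorithm that computes $g$ with probability at least $2/3$ from membership and verification queries. Append a verification of its output, written into a fresh qubit, and let $n$ be the total number of queries. Fix $c$, and put $a^*=g(c)$. The states of the algorithm satisfy

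$$
\phi_t=U_t(I-2P_{t,a^*})\phi_{t-1},\qquad 1\le t\le n .
$$

Here $U_t$ is unitary and contains at most one membership query. For each $t$ the projections $P_{t,a}$ are mutually orthogonal and independent of $c$. They are zero if the $t^{\rm th}$ query is a membership query.

Let $\psi_0=\phi_0$ and $\psi_t=U_t\psi_{t-1}$. This is the run in which every verification is answered "no". The appended qubit shows that

$$
\|\phi_n-\psi_n\|^2\ge2/3 .
\tag{6.1}
$$

We consider approximate runs, and charge them for querying a set $S\subseteq\mathcal A$. Put $\mathcal Y=\mathcal H^{\oplus(n+1)}$ and $\mathcal W=\mathcal H^{\oplus n}$. Let $P_a=\bigoplus_tP_{t,a}$ act on $\mathcal W$. For a sequence $h=(h_0,\dots,h_n)$ of vectors in $\mathcal H$, define

$$
\begin{aligned}
Dh&=\bigl(h_0,\ \sqrt n(h_1-U_1h_0),\ \dots,\ \sqrt n(h_n-U_nh_{n-1})\bigr)\in\mathcal Y,\\
M_Sh&=\sum_{a\in S}P_a(h_0,\dots,h_{n-1})\in\mathcal W .
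\end{aligned}
$$

The triangle and Cauchy–Schwarz inequalities give $\|h_t\|\le\sqrt2\,\|Dh\|$. Thus $D$ is invertible and, with $R_S=M_SD^{-1}$,

$$
\|D^{-1}\|^2\le2n+2,\qquad\|R_S\|^2\le2n .
\tag{6.2}
$$

Let $y^*=(\psi_0,0,\dots,0)$. For $\kappa>0$ consider the least squares problem

$$
F(S,\kappa)=\min_{y\in\mathcal Y}\bigl(\|y-y^*\|^2+\kappa\|R_Sy\|^2\bigr).
\tag{6.3}
$$

Writing $\rho=R_S^\dagger R_S$, the minimizer is $(I+\kappa\rho)^{-1}y^*$, and

$$
F(S,\kappa)=\langle y^*|\kappa\rho(I+\kappa\rho)^{-1}|y^*\rangle\in[0,1].
$$

Set $w(S,\kappa)=\sqrt\kappa\,R_S(I+\kappa\rho)^{-1}y^*$.

**PROPOSITION 6.1.** *If $a^*\in S$, then $F(S,n)\ge1/18$. For any $S'\subseteq S$,*

$$
F(S,\kappa)-F(S',\kappa)\ge\sum_{a\in S\setminus S'}\|P_aw(S,\kappa)\|^2 .
\tag{6.4}
$$

*Proof.* For the first statement write $y=Dh$, and put $e=\|y-y^*\|$ and $e'=\sqrt n\,\|M_Sh\|$. Telescoping gives

$$
\|h_n-\psi_n\|\le\|h_0-\psi_0\|+\sum_t\|h_t-U_th_{t-1}\|\le\sqrt2\,e .
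$$

Comparison with the true run adds the terms $2\|P_{t,a^*}h_{t-1}\|$, whose sum is at most $2e'$. Hence $\|h_n-\phi_n\|\le\sqrt2\,e+2e'$. By (6.1),

$$
2/3\le(2\sqrt2\,e+2e')^2\le12(e^2+e'^2).
$$

For (6.4), use the minimizer for $S$ as a trial vector for $S'$. ∎

The vectors $w(S,\kappa)$ can be obtained by measurement. Let $\Pi_{S,\kappa}$ be the orthogonal projection of $\mathcal Y\oplus\mathcal W$ onto the graph of $\sqrt\kappa R_S$. Then

$$
\begin{aligned}
\Pi_{S,\kappa}(y,0)&=\bigl((I+\kappa\rho)^{-1}y,\ \sqrt\kappa R_S(I+\kappa\rho)^{-1}y\bigr),\\
(I-\Pi_{S,\kappa})(y,0)&=\bigl(\kappa\rho(I+\kappa\rho)^{-1}y,\ -\sqrt\kappa R_S(I+\kappa\rho)^{-1}y\bigr).
\end{aligned}
\tag{6.5}
$$

For now we treat measurement of $\Pi_{S,\kappa}$ as an elementary operation; we account for its cost in §7. An eigenvector of $\rho$ with eigenvalue $r$ passes into $\mathcal W$ with constant probability only when $\kappa r$ is of order 1. When it stays in $\mathcal Y$, the outcome indicates whether $\kappa$ was too small or too large. This permits a binary search over

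$$
J=\{j\in\mathbb Z\mid 1/(4n)\le2^j\le36n\}.
$$

**Tuned Sampling from $S$**

1. Prepare $(y^*,0)$, and set $J'=J$.
2. Let $j$ be the lower median of $J'$. Measure $\{\Pi_{S,2^j},I-\Pi_{S,2^j}\}$, and then measure whether the state lies in $\mathcal Y$ or $\mathcal W$.
3. If it lies in $\mathcal W$, measure $\{P_a\}$, output $a$, and stop.
4. Otherwise, keep only the elements of $J'$ greater than $j$ if the first outcome was $\Pi_{S,2^j}$, and only those less than $j$ if it was not. If $J'$ is empty, stop without output. If not, return to step 2 with the current state.

Let $p_S(a)$ be the probability that the output is $a$. It vanishes for $a\notin S$.

**PROPOSITION 6.2.** *If $a^*\in S$, then $\sum_ap_S(a)\ge1/81$. Moreover, with $C_0=2\cdot72^2$, every $a$ satisfies*

$$
p_S(a)\le C_0\sum_{j\in J}\|P_aw(S,2^j)\|^2 .
\tag{6.6}
$$

*Proof.* By (6.5), every operator applied to the state before it leaves $\mathcal Y$ is a function of $\rho$. The total probability of output can therefore be computed by first drawing an eigenvalue $r$ from the spectral distribution of $\rho$ in the state $y^*$. The mean of $nr/(1+nr)$ is at least $1/18$, by Proposition 6.1. Together with (6.2), this shows that $r\in[1/(36n),2n]$ with probability at least $1/36$.

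Fix such an $r$, and choose $j^*\in J$ with $1/2<2^{j^*}r\le1$. At index $j$ put $q=2^jr/(1+2^jr)$. The probabilities of moving up, moving down, and giving an output are

$$
(1-q)^2,\qquad q^2,\qquad 2q(1-q).
$$

If $j<j^*$ then $q\le1/2$, and if $j>j^*$ then $q\ge1/2$. In both cases the move that discards $j^*$ is at most half as likely as an output. At $j=j^*$ an output has probability at least $4/9$. So, as long as $j^*\in J'$, discarding it is at most $5/4$ times as likely as an output. One of these events must eventually occur, and the output comes first with probability at least $4/9$. The total probability is at least $\frac49\cdot\frac1{36}=\frac1{81}$.

For (6.6), suppose the output occurs at index $j$. This determines all the earlier indices, which are distinct, and the moves made at them. There are two possible outcomes of the last graph measurement. They give the unnormalized states $\pm R_Su_j(\rho)y^*$, where

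$$
u_j(r)=\frac{2^{j/2}}{1+2^jr}\prod_{k\text{ earlier}}e_k(r),
\qquad
e_k(r)\in\Bigl\{\frac1{1+2^kr},\ \frac{2^kr}{1+2^kr}\Bigr\}.
$$

This rational function has simple poles and vanishes at infinity. Hence

$$
u_j(r)=\sum_{i\in J}\gamma_{ji}\frac{2^{i/2}}{1+2^ir},
$$

with $\gamma_{ji}=0$ for indices $i$ that were not visited. To bound the other coefficients, take the residue at $r=-2^{-i}$. There $|(1+2^ir)e_i(r)|=1$, and $|e_k(r)|\le(1-2^{-|k-i|})^{-1}$ for $k\ne i$. If $j\ne i$, the leading factor contributes

$$
\frac{2^{(j-i)/2}}{|1-2^{j-i}|}=\frac{2^{-|j-i|/2}}{1-2^{-|j-i|}} .
$$

Each distance from $i$ occurs at most twice among the visited indices, so

$$
|\gamma_{ji}|\le2^{-|j-i|/2}\prod_{d\ge1}(1-2^{-d})^{-2}\le12\cdot2^{-|j-i|/2}.
$$

The absolute row and column sums of $(\gamma_{ji})$ are at most 72, and hence so is its norm. Finally,

$$
p_S(a)=2\sum_j\Bigl\|\sum_i\gamma_{ji}P_aw(S,2^i)\Bigr\|^2 ,
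$$

which gives (6.6). ∎

**REMARK.** Encoding a computation by its history is the idea of Feynman and Kitaev [16]. An adjustable weight on marked elements is used to turn detection into finding for quantum walks [17–19], and sampling from an optimal span program witness appears in [20]. We borrow these ideas. The additional fact needed here is (6.6), which ties the distribution of the sample to the progress measured by (6.4).

## 7. Replacing verification by comparison

**DEFINITION.** The function $g:\mathcal C\to\mathcal A$ is a *minimization problem* if each $c$ determines a total order $<_c$ on $\mathcal A$ with least element $g(c)$, and the comparison oracle for $<_c$ can be implemented exactly with a fixed number of membership queries.

By §2, learning is such a problem. So is finding a minimum when a comparison oracle is supplied along with other input data, since the table of comparisons can be included in $c$.

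**THEOREM 7.1.** *Suppose a minimization problem can be solved with bounded error using $n\ge4$ membership and verification queries. Then it can be solved with bounded error using $O(n\log n\log\log n)$ membership queries and no verification.*

We lower a threshold repeatedly, as in the algorithm of Dürr and Høyer [21].

**Tuned Descent**

1. Set $S=\mathcal A$.
2. Run Tuned Sampling from $S$. If it outputs $a$, record $a$ and replace $S$ by $\{a'\mid a'<_ca\}$.
3. After $m$ executions of step 2, output the last candidate recorded.

The set $S$ is represented by its threshold. Once $a^*$ has been recorded, $S$ is empty and nothing further is recorded. Until then, $a^*\in S$.

*Proof of Theorem 7.1.* The extra query appended in §6 does not affect the bound. We first choose $m$. The potential

$$
\Phi(S)=\sum_{j\in J}F(S,2^j)
$$

lies in $[0,|J|]$ and never increases during the descent. If $a^*\in S$, then by (6.4) and Proposition 6.2 its expected decrease in one execution of step 2 is at least

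$$
\frac1{C_0}\sum_ap_S(a)\sum_{a'\ge_ca}p_S(a')
\ge\frac1{2C_0}\Bigl(\sum_ap_S(a)\Bigr)^2
\ge\delta:=\frac1{2C_0\cdot81^2}.
$$

If $a^*$ survives $m$ executions with probability $p$, it is present before each of them with probability at least $p$. Hence $mp\delta\le|J|$. Taking $m=\lceil100|J|/\delta\rceil$ makes the error at most $1/100$ for every target. The number of graph measurements is then at most

$$
O(|J|\log|J|)=O(\log n\log\log n).
\tag{7.1}
$$

All the other operations are independent of $c$.

It remains to pay for these measurements. Let $\Gamma$ be real symmetric, with $L(\Gamma)\le1$ and $\Gamma_{cc'}=0$ whenever $g(c)=g(c')$. Fix a threshold and a value $\kappa\le36n$. The projection $\Pi=\Pi_{S,\kappa}$ has the same range as

$$
B:h\mapsto(Dh,\sqrt\kappa\,M_Sh).
$$

Let all these operators act on a superposition of targets, as in §2. By (2.2), $\|[\Gamma,D]\|\le2\sqrt n$.

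The operator $\sum_{a\notin S}P_a-\sum_{a\in S}P_a$ is obtained by copying the label $a$ coherently, comparing it with the threshold in the phase, and uncopying it. It is a product of contractions independent of $c$ and a bounded number of membership queries. Since $\sum_aP_a$ is independent of $c$, (2.2) gives $\|[\Gamma,M_S]\|=O(1)$. Thus $\|[\Gamma,B]\|=O(\sqrt n)$.

By (6.2), the pseudoinverse $B^+$ has norm at most $\sqrt{2n+2}$. Since $\Pi=BB^+$ and $(I-\Pi)B=0$,

$$
\|[\Gamma,\Pi]\|=\|(I-\Pi)\Gamma\Pi\|=\|(I-\Pi)[\Gamma,B]B^+\|=O(n).
\tag{7.2}
$$

Make Tuned Descent unitary by storing its measurement outcomes in fresh registers. A graph measurement becomes $\Pi\otimes I+(I-\Pi)\otimes\mathrm{NOT}$, controlled on the threshold and on $j$. By (7.2), its commutator with $\Gamma$ has norm $O(n)$.

Start the target register in an eigenvector of $\Gamma$ with eigenvalue $\pm\|\Gamma\|$. Each graph measurement changes $\langle\Psi|\Gamma|\Psi\rangle$ by $O(n)$, and the other operations preserve it. Let $P$ project onto correct outputs. The condition on the entries of $\Gamma$ gives $P\Gamma P=0$, so at the end

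$$
|\langle\Psi|\Gamma|\Psi\rangle|\le2\|\Gamma\|\,\|(I-P)\Psi\|\le\|\Gamma\|/5 .
$$

With (7.1), this gives $\|\Gamma\|=O(n\log n\log\log n)$. The Adversary Bound completes the proof. ∎

Taking $g(c)=c$, with the order from §2, we obtain:

**COROLLARY 7.2.** *Every finite concept class that is learnable with $n\ge4$ membership and equivalence queries satisfies*

$$
Q(\mathcal C)=O(n\log n\log\log n).
$$

## 8. Conclusion

We have shown that an oracle which only confirms a correct guess gives a quantum learner little additional power. It saves at most a constant factor for classes with transitive symmetry. The same holds for uniformly random targets in any class, up to a fixed small loss in success probability. In the remaining cases the saving is at most a factor $O(\log n\log\log n)$, whatever the sizes of the class and the domain. Learners may therefore be designed as if guesses could be checked, and membership query lower bounds carry over, with these losses, to students who can check them. Our simulations pass through the adversary bound, and we make no claim about their running time.

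Earlier general upper bounds for quantum learning are expressed through combinatorial parameters. The bound $O(\sqrt{|\mathcal C|})$ conjectured in [2] follows from the work of Ambainis *et al.* [6]. The second conjecture of [2] was nearly proved by Atıcı and Servedio [22] and was settled by Kothari [7]. Theorem 3.2 extends the first of these to students holding quantum side information. Theorem 5.1 and Corollary 7.2 compare a membership query learner directly with the best two-oracle learner for the same class, and we know of no earlier general comparison of this strength. Likewise, the minimum finding algorithms of [15,21,23] are built on amplitude amplification, whereas Theorem 7.1 starts from an arbitrary search algorithm.

We have not obtained a constant factor in the worst case without symmetry. Proposition 4.2 controls an adversary matrix only in the equal superposition of targets, and the hardest prior for a general class may be far from uniform. We know of no class for which the equivalence oracle saves more than a constant factor.

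**CONJECTURE.** Every finite concept class that is learnable with $n$ membership and equivalence queries is learnable with $O(n)$ membership queries.
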